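\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{wasysym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\moon}{\mbox{\leftmoon}}

\begin{document}

\begin{center}
{\bf A SHORT SOLUTION OF CHRISTMAS LIGHTS' FIXTURE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A carry-on move obliges the player who makes it to move again. In response to a challenge of Conway, Larsson, Nowakowski, and Santos devised and solved {\sc christmas lights' fixture}, an impartial normal play ruleset with such moves. Their solution consists of three theorems on special components, a Moonlight Theorem, and a Colon Principle. We show that all five are cases of one recurrence for the Grundy-value, which has a short inductive proof. The reason is that, with one exception, placing a bulb and some sockets in front of a component that starts with a bulb relabels the Grundy-values of its options by a fixed bijection.
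\end{abstract}

\section{Introduction}

Sprague--Grundy theory evaluates a disjunctive sum of impartial games one component at a time. It assumes that turns alternate and that each player may choose any component. An \emph{entailing move} violates these assumptions; an example is a \emph{carry-on move}, after which the same player must move again. Chapter~12 of \emph{Winning Ways} \cite{WW} handles examples of such moves by means of sets of nimbers. The general \emph{affine impartial} theory is due to Larsson, Nowakowski, and Santos \cite{LNS21}, who showed that the nimbers need to be supplemented by just one value, the moon $\moon$. For carry-on moves, the theory has since been extended to games with cycles \cite{Cyclic}.

Conway asked for a nontrivial ruleset with entailing moves that can be analyzed completely, and {\sc christmas lights' fixture} is the answer given in \cite{LNS24}. That analysis, the only one we know of, starts by evaluating several families of components through separate inductions with parity cases. A strategy argument on a sum of two components then gives a restricted Colon Principle. This is used in a minimal counterexample proof of the Moonlight Theorem, which in turn gives the full Colon Principle.

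Here we recover all of these results from Theorem~\ref{main}. Its proof is one induction with three cases, according to whether the first bulb is followed by no socket, one socket, or several. No special families have to be evaluated beforehand, no two components are played against each other, and the moon is treated together with the finite values. We also prove the two general facts that we use, so affine theory is needed only to see that our Grundy-values are those of \cite{LNS24}.

The idea comes from the classical evaluation of an impartial ordinal sum $G:H$, in which the values of the options of $H$ are relabeled by the increasing enumeration of the values missed by the options of $G$; see \cite[pp.~219--220]{WW}, and \cite{FNS,GT,Has} for later uses and extensions. In our setting the relabeling need not be increasing, and it is applied to carry-on moves as well.

Section~\ref{sec:theory} contains the background, and Section~\ref{sec:analysis} the solution.

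\subsection{{\sc christmas lights' fixture}}

In \cite{LNS24}, two electricians take turns repairing a string of lights. Only the damaged stretches matter, and the rules can be stated as follows.

\medskip\noindent
\emph{Positions}: A \emph{component} is a finite, possibly empty, row of pieces, each of which is a \emph{bulb} or a \emph{socket}. A position is a disjunctive sum of finitely many components.

\medskip\noindent
\emph{Moves}: The player selects one piece in one component.
\begin{enumerate}
\item[(1)] If it is a bulb, it is deleted along with all pieces to its right in that component.
\item[(2)] If it is a socket, it alone is deleted, and the gap is closed.
\end{enumerate}
Selecting a socket that lies directly between two bulbs is a carry-on move: the same player must move again, in any component. All other moves are \emph{quiet}, and pass the turn.

\medskip\noindent
\emph{Winning condition}: A player who must move and cannot is the loser.

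\section{The theory of carry-on moves, and notation}\label{sec:theory}

By a \emph{game} we mean a finite, acyclic impartial game under normal play in which each move is either quiet or carry-on. A \emph{number} is an element of $\N=\{0,1,2,\ldots\}$. The Grundy-value $\Gr(G)\in\N\cup\{\infty\}$, or \emph{value} for short, is defined recursively as follows.

\begin{itemize}
\item A quiet move from $G$ to $G'$ \emph{excludes} the number $x$ if $\Gr(G')=x$.
\item A carry-on move from $G$ to $G'$ \emph{excludes} the number $x$ if $\Gr(G')\neq x$.
\item The numbers that no move excludes are \emph{free}. They form a set $F(G)$, and
\[
\Gr(G)=\min F(G),\qquad\text{where }\min\varnothing=\infty .
\]
\end{itemize}

This is the Grundy-value used in \cite{LNS24}, with $n$ standing for $*n$ and $\infty$ for $\moon$. Indeed, by \cite[Theorem~39]{LNS21}, the affine impartial Grundy-value of $G$ is the least $x$ such that $*x$ is neither \emph{immediate} nor \emph{protected}, and is $\infty$ if there is no such $x$. For our games, $*x$ is immediate if it equals a quiet option. It is protected if some carry-on move from $G$ to $G'$ wins $G+*x$, that is, if $G'+*x$ is an $\mathcal N$-position; by \cite[Theorem~20]{LNS21}, this means $G'\neq *x$. These are our two kinds of exclusion.

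The next lemma is a special case of the theory in \cite{LNS21}, and it has a short direct proof. We write $\oplus$ for the {\sc nim}-sum, and let $\infty$ be absorbing for both $+$ and $\oplus$.

\begin{lemma}\label{basic}
Let $G$ and $H$ be games.
\begin{enumerate}
\item A move in $G$ is winning if and only if it excludes $0$. Hence $G$ is a $\mathcal P$-position if and only if $\Gr(G)=0$.
\item $\Gr(G+H)=\Gr(G)\oplus\Gr(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The winning moves are the quiet moves to $\mathcal P$-positions and the carry-on moves to $\mathcal N$-positions. By induction, these are the moves that exclude $0$.

For the second item, put $g=\Gr(G)$ and $h=\Gr(H)$. If $h<\infty$ then, by induction, the moves in the summand $G$ exclude exactly those $x$ with $x\oplus h\notin F(G)$. The symmetric statement holds if $g<\infty$. So, if exactly one of $g,h$ is infinite, no number is free. If both are finite, then $g\oplus h$ is free, while each smaller $x$ is excluded because, as in {\sc nim}, $x\oplus h<g$ or $x\oplus g<h$. If both are infinite, then $G$ has a carry-on move, since quiet moves exclude only finitely many numbers. In $G+H$ this move leads to value $\infty$, by induction, and so it excludes every number.
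\end{proof}

Following \cite{LNS24}, we write $\overline{k}$ for a row of $k$ bulbs and $|m|$ for a row of $m$ sockets, and juxtaposition denotes concatenation. We call a component \emph{rooted} if it is empty or starts with a bulb. Let $H$ be rooted. Then every option of $H$ is rooted. Moreover, attaching pieces to the left of $H$ does not change the neighbors of any socket of $H$, so each move in $H$ keeps its kind, quiet or carry-on.

\section{Analysis of {\sc christmas lights' fixture}}\label{sec:analysis}

We prove the recurrence first. We then read off the five theorems of \cite{LNS24}, and end by evaluating a general position.

\subsection{The Grundy-value of $\overline{k}\,|m|\,H$}

Define permutations of $\N$, in cycle notation, by
\[
\pi_m=\begin{cases}
\text{the identity} & \text{if } m=0,\\
(0\;1) & \text{if } m \text{ is odd},\\
(2\;3)(4\;5)(6\;7)\cdots & \text{if } m>0 \text{ is even},
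\end{cases}
\]
and put $\pi_m(\infty)=\infty$. Every $\pi_m$ maps each of the \emph{pairs} $\{0,1\},\{2,3\},\ldots$ to itself. The last two permutations disagree on every pair, so
\begin{equation}\label{flip}
\pi_{m-1}(x)=\pi_m(x\oplus1)\qquad\text{for } m\geqslant2 .
\end{equation}

\begin{theorem}\label{main}
Let $k,m\geqslant0$, and let $H$ be a rooted component with value $n\in\N\cup\{\infty\}$. Then
\[
\Gr(\overline{k}\,|m|\,H)=\begin{cases}
n\oplus(m\bmod 2) & \text{if } k=0,\\
\infty & \text{if } k>0 \text{ and } m=n=1,\\
k+\pi_m(n) & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
If $k=0$, none of the $m$ sockets ever has a bulb to its left. The game is then the sum of $H$ and $m$ copies of $*$, and Lemma~\ref{basic} applies. For $k>0$ it suffices to treat $k=1$, since the case $k=1$, $m=0$ says that each further bulb on the left adds $1$ to the value.

So let $G=\overline{1}\,|m|\,H$, and use induction on the number of pieces. Put $f_m(x)=1+\pi_m(x)$; this is a bijection from $\N$ to the positive integers. Selecting the first bulb of $G$ excludes only $0$, so we have to decide which of the numbers $f_m(x)$ are free.

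Fix $x\in\N$ with $(m,x)\neq(1,1)$. A move from $H$ to $H'$ corresponds to a move of the same kind from $G$ to $\overline{1}\,|m|\,H'$. By induction and the injectivity of $f_m$, this option has value $f_m(x)$ if and only if $H'$ has value $x$. Therefore
\begin{equation}\label{transfer}
\text{no move of $G$ in the part $H$ excludes $f_m(x)$}\iff x\in F(H).
\end{equation}
It remains to take the $m$ sockets into account.

\medskip\noindent
\emph{Case $m=0$.} There are no other moves, so $F(G)=f_0(F(H))$ and $\Gr(G)=1+n$.

\medskip\noindent
\emph{Case $m=1$.} If $H$ is empty, then $G=\overline{1}\,|1|$ has two moves, both quiet, to values $0$ and $1$. Its value is $2=f_1(0)$.

Otherwise $n\geqslant1$, because selecting the first bulb of $H$ excludes $0$ in $H$. The socket gives a carry-on move to $\overline{1}\,H$, which has value $1+n$. If $n=\infty$, this excludes every number. If $n<\infty$, it excludes every number except $1+n$. For $n\geqslant2$, the number $1+n=f_1(n)$ is free by \eqref{transfer}, so it is the value of $G$. For $n=1$, the number $1+n=2$ is excluded by the quiet move to $\overline{1}\,|1|$, so $\Gr(G)=\infty$.

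\medskip\noindent
\emph{Case $m\geqslant2$.} If $n=\infty$, no number is free, by \eqref{transfer}. Let $n<\infty$. Each of the $m$ sockets gives a quiet move to $\overline{1}\,|m-1|\,H$. Unless $(m,n)=(2,1)$, this option has value $f_{m-1}(n)=f_m(n\oplus1)$, by induction and \eqref{flip}. Together with \eqref{transfer}, this gives
\[
F(G)=f_m\bigl(F(H)\setminus\{n\oplus1\}\bigr).
\]
The equation also holds for $(m,n)=(2,1)$: the option then has value $\infty$ and excludes nothing, but $n\oplus1=0$ is already missing from $F(H)$. Since $n=\min F(H)$, the set $F(H)\setminus\{n\oplus1\}$ contains $n$, and its other elements lie in later pairs. As $\pi_m$ preserves each pair, $\min F(G)=f_m(n)$.
\end{proof}

\subsection{Closed formulas, Moonlight Theorem, and Colon Principle}

The following statements make up the solution in \cite{LNS24}. The first one collects the three theorems on special components.

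\begin{theorem}\label{closed}
If $k,m>0$ and $n\in\N$, then
\begin{align*}
\Gr(|m|\,\overline{n})&=\begin{cases} n & \text{if $m$ is even},\\ n+(-1)^n & \text{if $m$ is odd},\end{cases}\\[3pt]
\Gr(\overline{n}\,|m|)&=n+(m\bmod 2),\\[3pt]
\Gr(\overline{k}\,|m|\,\overline{1})&=\begin{cases}\infty & \text{if $m=1$},\\ k & \text{if $m>1$ is odd},\\ k+1 & \text{if $m$ is even},\end{cases}\\[3pt]
\Gr(\overline{k}\,|m|\,\overline{n})&=\begin{cases}k+n & \text{if $n>1$ and $m$ is odd},\\ k+n+(-1)^n & \text{if $n>1$ and $m$ is even}.\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
With $H$ empty, Theorem~\ref{main} gives the second formula, and also $\Gr(\overline{n})=n$. For the other formulas, take $H$ to be a row of bulbs and note that $n\oplus1=n+(-1)^n$.
\end{proof}

\begin{theorem}[Moonlight Theorem and Colon Principle]\label{colon}
Let $k,m\geqslant0$, and let $H$ be rooted. If $H=\moon$, then $\overline{k}\,|m|\,H=\moon$. In general, $\Gr(\overline{k}\,|m|\,H)$ is determined by $k$, $m$, and $\Gr(H)$.
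\end{theorem}

\begin{proof}
The formula of Theorem~\ref{main} gives $\infty$ when $n=\infty$, and it involves $H$ only through $n$.
\end{proof}

\subsection{Evaluation from right to left}

Every component has the form
\[
|m_0|\;\overline{k_1}\,|m_1|\;\overline{k_2}\,|m_2|\cdots\overline{k_r}\,|m_r|,
\qquad r\geqslant0,\quad k_i>0,\quad m_i\geqslant0 .
\]
Start with the empty component, whose value is $0$. Attach the blocks $\overline{k_i}\,|m_i|$ on the left, for $i=r,\ldots,1$, and finally attach $|m_0|$. Each block is attached to a rooted component, so Theorem~\ref{main} gives each new value from the previous one. Lemma~\ref{basic} then gives the value and the outcome of any position. It also gives the winning moves: they are the quiet moves to total value $0$ and the carry-on moves to any other total value. This completes the solution.

\begin{observation}
As an illustration, take
\[
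A=\overline{3}\,|2|\,\overline{1}\,|1|\,\overline{2}\,|1|
\qquad\text{and}\qquad
B=|1|\,\overline{2}\,|1|\,\overline{1}\,|2| .
\]
From right to left, the successive values are $0,3,4,8$ for $A$, and $0,1,\infty,\infty$ for $B$. Thus $A+B=\moon$, and the first player wins. She may begin with the carry-on move from $B$ to $|1|\,\overline{3}\,|2|$, whose value is $3\oplus1=2$. The total is now $8\oplus2\neq0$, and it is still her turn. Selecting the third bulb of $A$ leaves $\overline{2}+|1|\,\overline{3}\,|2|$, of value $2\oplus2=0$.
\end{observation}

\end{document}
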